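# Sharp Consistency Conditions for Multivariate Varying Kernel Regression Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The varying kernel regression estimate of Koul and Song extends to $d$ positive covariates through a product kernel with a common smoothing parameter. We ask when its expected $L_p$ error, integrated against the design, tends to zero under the usual conditions on that parameter. For $d=1$, a finite $p$-th moment of the response suffices. For $d\ge2$, the answer depends on the tails of the covariates. For a class of independent covariates with tail indices $\gamma_j$, which includes the Pareto and inverse Gamma families, a $p$-th moment suffices if and only if $\sum_j(1-\gamma_j)_+\le1$. Beyond this threshold we find the exact condition on the response distribution. For arbitrarily dependent covariates under a regular tail bound, we obtain a necessary and sufficient condition governed by the function $(r/\log r)^{d-1}$. No data-driven choice of the smoothing parameter in $[1,\infty)$ avoids the failures in these two theorems, but a small change in the denominator does.

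**Keywords:** Varying Kernel Regression; Product Kernel; Heavy Tails; Stone's Condition; $L_p$ Consistency.

**AMS Subject Classification:** 62G08; 62G20

## 1. Introduction

This paper determines which tails of the covariates and the response a multivariate varying kernel regression estimate can tolerate.

Mnatsakanov and Sarkisian (2012) (M-S) introduced an inverse Gamma kernel for densities on $(0,\infty)$. Koul and Song (2013) used it in regression with one covariate, proving asymptotic normality at a point and uniform convergence on compact intervals. They observed that the kernel is locally close to a normal kernel, and suggested product kernels as a routine extension to several covariates. Related asymmetric kernel estimates are studied by Shi and Song (2016), Somé and Kokonendji (2016), Bouzebda et al. (2024) and Genest and Ouimet (2024). The asymptotic theory in this literature rests on smoothness of the design density and the regression function.

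For classical smoothers there is also a distribution-free theory. Stone (1977) showed that nearest neighbor estimates are $L_p$ consistent whenever $E|Y|^p<\infty$. Devroye and Wagner (1980) and Spiegelman and Sacks (1980) did the same for window estimates. For fixed kernels with unbounded support, see Greblicki et al. (1984) on pointwise consistency, Devroye and Krzyżak (1989) on bounded responses, and Walk (2005) on strong consistency. In these results the dimension affects the permitted bandwidths, but not the moments required of $Y$. The closest negative results we know are those of Györfi et al. (2026), who construct metric spaces in which nearest neighbor regression fails for an unbounded response.

Does the product M-S estimate behave like the classical ones? It does for one covariate. For two independent Pareto covariates with indices $\gamma_1,\gamma_2$, it is $L_2$ consistent for all square integrable responses exactly when
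$$\gamma_1+\gamma_2\ge1 .$$
This is a special case of Theorem 3.2, which gives the exact order of the constant in Stone's condition for a broad class of product designs. Theorem 3.3 drops independence and gives the exact tradeoff between a tail bound on the covariates and the distribution of the response. We know of no earlier thresholds of this kind for asymmetric kernels. They concern global risk, and do not conflict with the local results of Koul and Song (2013).

## 2. Product M-S Kernel Regression Estimation

Fix $1\le p<\infty$. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., where $X\in(0,\infty)^d$ has law $\mu$ and $Y$ has law $F$. We always assume $E|Y|^p<\infty$, and put $m(x)=E(Y|X=x)$. The kernel and the estimate are
$$K_\alpha(x,t)=\prod_{j=1}^d\frac{1}{t_j\Gamma(\alpha+1)}\Big(\frac{\alpha x_j}{t_j}\Big)^{\alpha+1}e^{-\alpha x_j/t_j},$$
$$\hat m_n(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad W_i(x)=\frac{K_\alpha(x,X_i)}{\sum_lK_\alpha(x,X_l)} .$$
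Let $\Delta_n(\alpha)=\int|\hat m_n-m|^p\,d\mu$. We call $\hat m_n$ *consistent* if $E\Delta_n(\alpha_n)\to0$.

Let $\Lambda_n(\alpha)$ be the smallest constant such that
$$E\sum_iW_i(X)g(X_i)\le\Lambda_n(\alpha)\,Eg(X)\quad\text{for all measurable }g\ge0 .$$
Clearly $\Lambda_n(\alpha)\ge1$. Stone's condition asks that it be bounded.

Write $U=\log X$ and $U_i=\log X_i$ coordinatewise, $\nu$ for the law of $U$, and $|\cdot|$ for the maximum norm. Direct calculation gives
$$K_\alpha(x,t)=K_\alpha(x,x)\,e^{-\Psi(\log x-\log t)},$$
where
$$\Psi(u)=\sum_j\psi(u_j),\qquad \psi(s)=\alpha(e^s-1-s)-2s .$$
Near the origin $\Psi$ is nearly quadratic. Its large sublevel sets, however, are comparable to the boxes
$$B_b=[-b,\log b]^d,$$
which have the origin close to a corner. For the kernel, an observation exceeding $\log x$ by $b$ in every coordinate is about as close as one falling short by $\log b$ in a single coordinate. One observation can therefore control the estimate at many well separated places below it. Within distance $r$ on the logarithmic scale, the largest possible number of such places turns out to be of order
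$$N(r)=(r/\log r)^{d-1},\qquad r\ge e .$$

Section 3 states the main results. Section 4 discusses smoothing parameters and a modified estimate, Section 5 gives an explicit example, and Section 6 contains the proofs.

## 3. Large Sample Results of $\hat m_n$

Let $Q$ be the nonincreasing function on $(0,1)$ for which $Q(V)$ has the law of $|Y|^p$ when $V$ is uniform. Put
$$G(t)=\int_0^{\min(t,1)}Q(v)\,dv .$$
Thus $G(t)$ is the contribution to $E|Y|^p$ of the largest fraction $t$ of the responses, and $G(t)\to0$ as $t\to0$. Below, $T$ is a positive nonincreasing function on $[e,\infty)$ that tends to zero. We use the following assumptions as needed.

**(C1).** $\alpha_n\to\infty$ and $\alpha_n^{d/2}/n\to0$.

**(C2).** The coordinates of $X$ are independent, and the logarithm of each has a log-concave density. As $x\to\infty$, the density $f_j$ of the $j$-th coordinate satisfies either $f_j(x)\asymp x^{-1-\gamma_j}$ with $0<\gamma_j\le1$, or $f_j(x)=O(x^{-1-\gamma_j})$ with some $\gamma_j>1$.

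**(C3).** $T$ is continuous, and $r^sT(r)$ is eventually nonincreasing for some $s>0$.

**(C4).** For some $a\ge1$, $T(r)\ge\exp(-r^a)$ for all large $r$.

For $d=1$, (C1) is condition (A5) of Koul and Song (2013). Condition (C2) allows any combination of Pareto, Lomax, Burr, $F$, Fréchet, inverse Gamma, Gamma, Weibull and log-normal coordinates. Conditions (C3) and (C4) both hold for polynomial, exponential and Gaussian $T$.

### 3.1. *One Covariate or a Bounded Response*

**Theorem 3.1:** *Suppose (C1) holds. If $d=1$, or if $Y$ is bounded, then $\hat m_n$ is consistent for every design. For $d=1$, $\Lambda_n(\alpha)$ is bounded by an absolute constant for all $\mu$, $n$ and $\alpha\ge1$.*

No density or smoothness is assumed here.

### 3.2. *Independent Covariates*

**Theorem 3.2:** *Suppose (C2) holds, and let $\kappa=\sum_{j=1}^d(1-\gamma_j)_+$.*

*(i) Uniformly in $\alpha\ge1$ and $n\ge3$,*
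$$\Lambda_n(\alpha)\asymp(\log n)^{(\kappa-1)_+}.$$

*(ii) Under (C1), $\hat m_n$ is consistent for every joint law with marginals $\mu$ and $F$ if and only if*
$$G(t)\,\{\log(1/t)\}^{(\kappa-1)_+}\to0\quad\text{as }t\to0. \tag{3.1}$$
*If (3.1) fails, one such law has $\limsup_nE\inf_{\alpha\ge1}\Delta_n(\alpha)>0$.*

For $\kappa\le1$, (3.1) always holds. For $\kappa>1$, it fails when $Q(t)\sim t^{-1}|\log t|^{-1-\epsilon}$ with $0<\epsilon\le\kappa-1$. So a $p$-th moment suffices exactly when $\kappa\le1$. With a common index $\gamma$, this reads $\gamma\ge1-1/d$. For instance, it suffices for two independent inverse Gamma covariates of shape $1/2$, but not for three.

### 3.3. *Arbitrarily Dependent Covariates*

Let $\mathcal P(T,F)$ be the class of joint laws with $Y\sim F$ and $P(|\log X|>r)=O(T(r))$. Define
$$\Theta=\limsup_{r\to\infty}\,N(r)\,G\Big(\frac{T(r)}{N(r)}\Big)\in[0,\infty].$$

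**Theorem 3.3:** *(i) If (C1) and (C3) hold and $\Theta=0$, then $\hat m_n$ is consistent for every law in $\mathcal P(T,F)$.*

*(ii) If (C4) holds and $\Theta>0$, then some law in $\mathcal P(T,F)$, for which $X$ has a density, satisfies*
$$\limsup_nE\inf_{\alpha\ge1}\Delta_n(\alpha)\ge c\,\Theta\quad\text{with }c>0 .$$

Under (C1), (C3) and (C4), the condition $\Theta=0$ is therefore necessary and sufficient for consistency throughout $\mathcal P(T,F)$.

**Corollary 3.4:** *Suppose $d\ge2$ and (C1) holds.*

*(a) Let $s>0$ and $q\ge p$. The conditions $E|\log X|^s<\infty$ and $E|Y|^q<\infty$ guarantee consistency if and only if*
$$q\ge p\Big(1+\frac{d-1}{s}\Big).$$

*(b) The estimate is consistent for all laws with $Y\sim F$ and a bounded design density on $(0,1)^d$ if and only if*
$$G(t)=o\Big(\Big\{\frac{\log\log(1/t)}{\log(1/t)}\Big\}^{d-1}\Big)\quad\text{as }t\to0 .$$

*(c) If $F$ has unbounded support, then some law with $Y\sim F$ has $\limsup_nE\Delta_n(\alpha_n)=\infty$.*

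By (c), some restriction on the design is needed even for a normally distributed response.

## 4. Selection of Smoothing Parameters and a Modified Estimate

In Theorems 3.2(ii) and 3.3(ii), the infimum over $\alpha$ is inside the expectation. The failures therefore persist for every selector with values in $[1,\infty)$. This includes the cross-validation criteria of Koul and Song (2013), minimized over that range.

A remedy is to keep the denominator away from zero, a device that goes back to Spiegelman and Sacks (1980). A scale equivariant version is
$$\tilde m_n(x)=\frac{\sum_iK_{\alpha_n}(x,X_i)Y_i}{K_{\alpha_n}(x,x)+\sum_iK_{\alpha_n}(x,X_i)} .$$

**Theorem 4.1:** *Under (C1), $E\int|\tilde m_n-m|^pd\mu\to0$ for every $d$ and every law with $E|Y|^p<\infty$.*

## 5. An Example

Let $d=p=2$ and $w(x)=(1+x_1)(1+x_2)$. Take the design density and regression function
$$f(x)=\frac{1}{16\,w(x)^{5/4}},\qquad m(x)=\frac{w(x)^{1/8}}{\{1+\log w(x)\}^{9/8}},$$
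and let $Y=m(X)+\varepsilon$, with $\varepsilon\sim N(0,1)$ independent of $X$. Then
$$Em(X)^2=\frac1{16}\int_0^\infty s(1+s)^{-9/4}ds<\infty .$$
Both $f$ and $fm$ have bounded continuous second derivatives, so the bivariate versions of conditions (A1)–(A4) of Koul and Song (2013) hold.

**Proposition 5.1:** *In this model there is $c>0$ such that $E\Delta_n(\alpha)\ge c(\log n)^{1/4}$ for all large $n$ and all $\alpha\ge1$.*

This lower bound comes from rare samples containing one very large observation. It concerns expected loss, and we do not claim divergence in probability.

## 6. Proofs of Main Results

Throughout, $\alpha\ge1$, $h=\alpha^{-1/2}$, $\lambda=16d$ and $W_i=W_i(X)$. The positive constants $c,C$ may change from line to line, but do not depend on $n$, $\alpha$, the scale $b$, or the points considered.

Let $\Phi(u)=\sum_j(e^{u_j}-1-u_j)$. Since $(e^s-1-s)/2-2s$ is bounded below,
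$$\tfrac12\alpha\Phi(u)-C\le\Psi(u)\le\alpha\Phi(u)+2d|u|. \tag{6.1}$$
Also $\Phi(u)\ge c\min(|u|^2,|u|)$, and $\Phi(u)\le C|u|^2$ for $|u|\le1$. Hence
$$e^{-\Psi(u)}\le Ce^{-c|u|/h}\ \text{ for all }u,\qquad e^{-\Psi(u)}\ge c\ \text{ for }|u|\le h. \tag{6.2}$$

Both the upper and the lower bounds rest on the inequality
$$\Psi(v)\ge\Psi(u)+\alpha b\qquad(b\ge2,\ u\in B_b,\ v\notin B_{\lambda b}). \tag{6.3}$$
To see it, note that $\psi\le3\alpha b$ on $[-b,\log b]$, so $\Psi(u)\le3d\alpha b$. On the other hand, $\psi(s)\ge\alpha(|s|-3)$ for all $s$, and $\psi(s)\ge\alpha e^s/2$ for $s\ge3$. One coordinate of $v$ thus contributes at least $\alpha\lambda b/2$, and $\Psi(v)\ge8d\alpha b-3d\alpha$.

The function $G$ is concave and subadditive, with $G(yt)\le yG(t)$ for $y\ge1$. For any random variable $\rho$,
$$0\le\rho\le A,\quad E\rho\le At\quad\Longrightarrow\quad E[|Y|^p\rho]\le A\,G(t). \tag{6.4}$$
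For $t<1$ this follows by taking expectations in $|Y|^p\rho\le A(|Y|^p-Q(t))_++Q(t)\rho$. For $t\ge1$ it is trivial.

In a finite family of points $u_i\in\mathbb R^d$, call $u_i$ *$b$-isolated* if $u_i-u_l\notin B_b$ for all $l\ne i$. Let
$$\pi_n(b)=P(U-U_l\notin B_b\text{ for all }l\le n).$$

**Lemma 6.1:** *For $r\ge b\ge e$, a cube of side $r$ contains at most $C(r/b)^dN(b)$ points that are $b$-isolated. Moreover,*
$$\pi_n(b)\le P(|U|>r)+C\,\frac{(r/b)^dN(b)}{n+1}. \tag{6.5}$$
*In particular, $\pi_n(b)\to0$ for fixed $b$.*

**Proof of Lemma 6.1.** By a covering, it suffices to count in a cube of side $b$. Divide it into cells of side $\log b$, indexed by $\{0,\dots,\lfloor b/\log b\rfloor\}^d$. If the index of $u_i$ is coordinatewise at most that of $u_l$, then $u_i-u_l\in B_b$. So the indices of two isolated points cannot agree in their first $d-1$ entries. This leaves at most $2^{d-1}N(b)$ isolated points. Applying the count to the exchangeable family $U,U_1,\dots,U_n$ in $[-r,r]^d$ gives (6.5). □

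Fix $b_0\ge e^2$, on which constants may depend. Sums over $b$ will run over $b_0,2b_0,4b_0,\dots$. The shells $S_b=B_{2\lambda b}\setminus B_{\lambda b}$ partition the complement of $B_{\lambda b_0}$. For $u_1,\dots,u_n\in\mathbb R^d$, put
$$w_i=\frac{e^{-\Psi(u_i)}}{e^{-\Psi(u_i)}+\sum_{l\ne i}e^{-\Psi(u_i-u_l)}} .$$
Call $u_i$ *exposed at scale $b$* if it lies in $S_b$ and is $b$-isolated.

The next proof adapts the cone argument of Stone (1977) and the covering argument of Devroye and Krzyżak (1989).

**Lemma 6.2:** *The sum of $w_i$ over the points exposed at no scale is at most $C$. If $d=1$, the sum over all points is at most $C$.*

**Proof of Lemma 6.2.** We first show that, after discarding a bounded number of points, every unexposed point satisfies
$$w_i\le Ce^{-c|u_i|/h}. \tag{6.6}$$
This is trivial if $|u_i|\le h$. If $u_i\in S_b$ is not $b$-isolated, then (6.3) gives $w_i\le e^{-\alpha b}$, and (6.6) follows from $|u_i|\le2\lambda b$.

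The remaining points lie in $B_{\lambda b_0}$ and have norm greater than $h$. On $\{|y|\le2\lambda b_0\}$ we have $\Phi(y)\ge c_1|y|^2$ and $\|\nabla\Phi(y)\|_1\le C_1|y|$. Partition the unit sphere into finitely many sets of diameter at most $\eta=c_1/(4C_1)$. In each corresponding cone, discard a shortest remaining point $v$, if there is one.

Let $u$ be another remaining point of that cone, and put $t=|v|/|u|\le1$. Then $|v-tu|\le\eta|v|$, and convexity gives
$$\Phi(u-v)\le\Phi((1-t)u)+2C_1\eta|u||v|\le\Phi(u)-\tfrac12c_1|u||v| .$$
Since $\alpha|v|\ge1/h$, we get $\Psi(u-v)-\Psi(u)\le C-c_1|u|/(2h)$. This proves (6.6).

Now divide $\mathbb R^d$ into the cells $h(k+[0,1)^d)$, $k\in\mathbb Z^d$. If a cell holds $q\ge2$ points, then by (6.2) each of their denominators is at least $c(q-1)$, and their weights add up to at most $Ce^{-c|k|}$. For a cell holding a single point, unexposed and not discarded, (6.6) gives the same bound. Summing over $k$ proves the first claim.

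For $d=1$, order the exposed points on each half-line by absolute value. If $v\in S_b$ immediately precedes $u$, then convexity and $\psi(0)=0$ give $\psi(u)\ge\psi(v)+\psi(u-v)$. The weight of $u$ is therefore at most $e^{-\psi(v)}\le e^{-b}$, by (6.3). By Lemma 6.1, each shell holds at most $C$ exposed points. Their total weight is at most $2+C\sum_be^{-b}$. □

Now take $u_i=U_i-U$, and define
$$\rho_b(z)=E\Big[\sum_iw_i\,I(u_i\text{ is exposed at scale }b)\,\Big|\,U=z\Big].$$
Let $Z\ge0$ be a function of $(X,Y)$, and $Z_i$ the same function of $(X_i,Y_i)$. Interchanging $(X,Y)$ and $(X_i,Y_i)$ turns $W_iZ_i$ into $w_iZ$. Hence Lemma 6.2 gives
$$E\sum_iW_iZ_i\le C\,EZ+\sum_bE[Z\rho_b(U)]. \tag{6.7}$$
We also have
$$\rho_b\le CN(b),\qquad\sum_{b'\ge b}\rho_{b'}\le n\pi_{n-1}(b),\qquad\sum_{b'\ge b}E\rho_{b'}(U)\le\pi_n(b). \tag{6.8}$$
The first bound follows from Lemma 6.1. For the second, $n\pi_{n-1}(b)$ is the expected number of $b$-isolated sample points. For the third, undo the interchange. Every indicator then forces the event defining $\pi_n(b)$, the shells are disjoint, and $\sum_iW_i=1$.

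**Lemma 6.3:** *Under (C1), $\hat m_n$ is consistent if $Y$ is bounded, or if*
$$R_n:=\sum_bE[|Y|^p\rho_b(U)]\to0 .$$

**Proof of Lemma 6.3.** First let $|Y|\le M$, so that convergence in $L_1$ suffices. Choose a continuous $g$ with $|g|\le M$ and $\int|m-g|d\mu<\epsilon$. Write
$$\begin{aligned}\hat m_n(X)-m(X)={}&\sum_iW_i\{Y_i-m(X_i)\}+\sum_iW_i(m-g)(X_i)\\&+\sum_iW_i\{g(X_i)-g(X)\}+(g-m)(X).\end{aligned}$$
Let $q_n$ be the number of $U_i$ in the same cell of side $h$ as $U$. By (6.2), $\max_iW_i\le C/(1+q_n)$. By exchangeability, for every $r>0$,
$$E\frac1{1+q_n}\le P(|U|>r)+\frac{(2r/h+2)^d}{n+1}. \tag{6.9}$$
By (C1) the left side tends to zero. So does the second moment of the first sum, which is at most $4M^2E\max_iW_i$.

By (6.7) and (6.8), the second sum has $L_1$ norm at most $C\epsilon+2M\pi_n(b_0)$.

For the third sum, condition on $U=u$ in the support of $\nu$, and fix $\delta>0$. Let $\phi_0=\inf_{|v|>\delta}\Phi(v)>0$, and choose $\delta'\in(0,1]$ with $\Phi\le\phi_0/4$ on $\{|v|\le\delta'\}$. By (6.1) and the strong law,
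$$\sum_iW_i\,I(|U_i-u|>\delta)\le\frac{Cne^{-\alpha_n\phi_0/4}}{\#\{i:|U_i-u|\le\delta'\}}\to0\quad\text{a.s.}$$
Continuity of $g$ and bounded convergence show that the third sum tends to zero in $L_1$. As $\epsilon$ is arbitrary, the bounded case follows.

In general, write $Y=YI(|Y|\le M)+Y'$. Jensen's inequality and (6.7) give
$$E\Big|\sum_iW_iY_i'\Big|^p\le CE|Y'|^p+R_n ,$$
and $E|E(Y'|X)|^p\le E|Y'|^p$. Let $n\to\infty$ and then $M\to\infty$. □

**Proof of Theorem 3.1.** The bounded case is in Lemma 6.3. For $d=1$, Lemma 6.2 gives $\sum_b\rho_b\le C$, so $\Lambda_n(\alpha)\le C$ by (6.7). Also, $R_n\le CG(\pi_n(b_0))\to0$ by (6.4) and (6.8). □

The lower bounds share one construction. Fix $c_0,\alpha_0\ge1$. Say that a set $H$ *captures* a set $A$ at sample size $n\ge2c_0$ if each $\xi\in A$ has a set $O(\xi)\supseteq H$, depending measurably on $\xi$, such that $\nu(O(\xi))\le c_0/n$ and
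$$\Psi(\xi-\zeta)\ge\Psi(\xi-z)+\log(3n) \tag{6.10}$$
for all $z\in H$, $\zeta\in\operatorname{supp}\nu\setminus O(\xi)$ and $\alpha\ge\alpha_0$.

In that case the events
$$E_i=\{U\in A,\ U_i\in H,\ U_l\notin O(U)\text{ for all }l\ne i\}$$
are disjoint. On $E_i$ we have $W_i\ge3/4$ for all $\alpha\ge\alpha_0$. Since $(1-c_0/n)^{n-1}\ge c$, independence gives, for any nonnegative function $Z$ of one observation,
$$\sum_iE[Z_i;E_i]\ge c\,n\nu(A)\,E[Z;U\in H]. \tag{6.11}$$

**Lemma 6.4:** *Suppose that disjoint sets $H_k$ capture sets $A_k$ at sample sizes $n_k\to\infty$, with $\nu(A_k)\to0$ and $O_k(\xi)\supseteq\bigcup_{l\ge k}H_l$. Let $t_k\downarrow0$ satisfy $t_k\le\nu(H_k)$ and $G(t_{k+1})\le G(t_k)/2$. Then some joint law with $U\sim\nu$ and $Y\sim F$ satisfies*
$$\limsup_kE\inf_{\alpha\ge\alpha_0}\Delta_{n_k}(\alpha)\ge c\,\limsup_k\,n_k\nu(A_k)G(t_k).$$

**Proof of Lemma 6.4.** Realize $Y\sim F$ together with a uniform variable $V$ such that $|Y|^p=Q(V)$. If $t_{k+1}<V\le t_k$, draw $U$ from $\nu(\cdot|H_k)$. If $V>t_1$, draw it from the normalization of the nonnegative measure $\nu-\sum_k(t_k-t_{k+1})\nu(\cdot|H_k)$. Then $U\sim\nu$.

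Let $n=n_k$. On $E_i\cap\{V_i\le t_k\}$, every other observation has $V_l>t_k$, and hence $|Y_l|\le|Y_i|$. So $|\hat m_n(X)|\ge|Y_i|/2$ there, for all $\alpha\ge\alpha_0$. Applying (6.11) to $Z=|Y|^pI(t_{k+1}<V\le t_k)$ yields
$$E\inf_{\alpha\ge\alpha_0}\int_{\log x\in A_k}|\hat m_n|^pd\mu\ge c\,n_k\nu(A_k)G(t_k).$$
Finally, $|\hat m_n-m|^p\ge2^{1-p}|\hat m_n|^p-|m|^p$, and $E[|m(X)|^p;U\in A_k]\to0$. □

**Proof of Theorem 3.2.** Put $L=\log n$. Rescaling a coordinate does not change the weights. We may therefore assume that the density $g_j$ of the $j$-th coordinate $U^{(j)}$ of $U$ is maximal at zero.

Log-concavity gives exponential tails, and $g_j(s+t)g_j(0)\le g_j(s)g_j(t)$ for $s,t$ of equal sign. Thus, for $s,t\ge0$,
$$g_j(s+t)\le Ce^{-\gamma_jt}g_j(s),\qquad g_j(-s-t)\le Ce^{-ct}g_j(-s). \tag{6.12}$$
If $\gamma_j\le1$, then also $g_j(s)\asymp e^{-\gamma_js}$ on $[0,\infty)$.

*Upper bounds.* We claim that, for $b_0$ large enough,
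$$\sup_z\sum_b\rho_b(z)\le CL^{(\kappa-1)_+}. \tag{6.13}$$
Since $w_i\le1$,
$$\rho_b(z)\le n\int_{z+S_b}\exp\Big\{-(n-1)\prod_jq_j\Big\}\,\nu(d\xi), \tag{6.14}$$
where $q_j=P(\xi_j-\log b\le U^{(j)}\le\xi_j+b)$. Classify the coordinates of $\xi$ as follows, ignoring $\nu$-null sets.

- *Central:* $-b\le\xi_j\le\log b$. The interval defining $q_j$ contains $[0,b]$ if $\xi_j>0$, and $[-\log b,0]$ if $\xi_j\le0$. So $q_j\ge c$.
- *Right:* $\xi_j>\log b$. Put $\eta_j=\xi_j-\log b$, $e^{-\theta_j}=P(U^{(j)}>\eta_j)$, $\sigma_j=g_j(\eta_j+1)e^{\theta_j}$ and $\delta_j=\gamma_j$.
- *Left:* $\xi_j<-b$. Put $\eta_j=\xi_j+b$, $e^{-\theta_j}=P(U^{(j)}<\eta_j)$, $\sigma_j=g_j(\eta_j-1)e^{\theta_j}$ and $\delta_j=2$.

In the last two cases, (6.12) and the monotonicity of $g_j$ on each half-line give
$$q_j\ge\tfrac12e^{-\theta_j},\qquad g_j(\xi_j)\le Cb^{-\delta_j}e^{-\theta_j}\sigma_j,\qquad\sigma_j\le\min\Big(1,\Big|\frac{d\theta_j}{d\eta_j}\Big|\Big).$$

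Split (6.14) according to the $3^d$ patterns. Because the shells are disjoint, the pattern with all coordinates central contributes at most $ne^{-c(n-1)}\le C$ to the sum over $b$.

For any other pattern, let $J$ be the set of noncentral coordinates, $k=|J|$ and $\delta=\sum_J\delta_j$. Let $I_b$ be its contribution to (6.14). Enlarge $S_b$ to $B_{2\lambda b}$, integrate out the central coordinates, and use $ye^{-cy}\le C\min(y,1/y)$. This gives
$$I_b\le Cb^{-\delta}\int\exp\Big(-\Big|L-\sum_J\theta_j\Big|\Big)\prod_J\sigma_j\,d\eta_j, \tag{6.15}$$
where each $\eta_j$ ranges over an interval of length at most $4\lambda b$.

Changing one variable to $\theta_j$ and using $\sigma_j\le1$ for the others bounds the integral by $Cb^{k-1}$. Changing all variables bounds it by $\int_0^\infty s^{k-1}e^{-|L-s|}ds\le CL^{k-1}$. Hence
$$I_b\le Cb^{-\delta}\min(b,L)^{k-1}.$$
The sum over $b$ is $O(1)$ if $k-\delta<1$, $O(1+\log L)$ if $k-\delta=1$, and $O(L^{k-\delta-1})$ if $k-\delta>1$. Since $k-\delta\le\kappa$, this proves (6.13) except when $k-\delta=\kappa=1$.

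In that case every $j\in J$ is a right coordinate with $\gamma_j\le1$, so $\theta_j=\gamma_j\eta_j+O(1)$. The variables $y_j=z_j+\log(2\lambda)-\eta_j$ lie in $[0,4\lambda b]$, and
$$L-\sum_J\theta_j=\sum_J\gamma_jy_j-D+O(1),$$
where $D$ depends on $n$ and $z$, but not on $b$. As $\delta=k-1>0$, (6.15) now gives
$$\sum_bI_b\le C\int_0^\infty s^{k-1}e^{-|s-D|}\sum_{b\ge s/C}b^{-(k-1)}\,ds\le C .$$
This completes the proof of (6.13).

The upper bound in (i) follows from (6.7). Next, (6.5) with $r=n^{1/(2d)}$ gives $\pi_n(b_0)\le Cn^{-1/2}$. By (6.4), (6.8) and (6.13),
$$R_n\le CL^{(\kappa-1)_+}G(n^{-1/2}).$$
Lemma 6.3 shows that (3.1) is sufficient.

*Lower bounds.* Only $\kappa>1$ and large $n$ need attention. Let
$$J=\{j:\gamma_j<1\},\qquad\gamma=\sum_J\gamma_j,\qquad\beta=2/\min_J\gamma_j,\qquad b=2\beta L .$$
Define sets $H_n$ and $A_n$ by restricting the coordinates outside $J$ to $[-1,1]$, and those in $J$ as follows:
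$$H_n:\quad \beta L\le z_j\le2\beta L;$$
$$A_n:\quad\eta_j:=\xi_j-\log(\lambda b)\ge0,\qquad L\le\sum_J\gamma_j\eta_j\le L+1 .$$
Then
$$\nu(H_n)\ge cn^{-\beta\gamma},\qquad n\nu(A_n)\asymp b^{-\gamma}L^{|J|-1}\asymp L^{\kappa-1}. \tag{6.16}$$

For $\xi\in A_n$, let $O(\xi)=\{\zeta:\zeta_j\ge\eta_j\text{ for all }j\in J\}$, so that $\nu(O(\xi))\le C/n$. For large $n$ we have $0\le\xi_j\le\beta L$ on $J$. Hence $O(\xi)$ contains every $H_{n'}$ with $n'\ge n$, and $\xi-z\in B_b$ for $z\in H_n$. Also $\xi-\zeta\notin B_{\lambda b}$ for $\zeta\notin O(\xi)$. Since $b\ge\log(3n)$, (6.3) shows that $H_n$ captures $A_n$, with $\alpha_0=1$.

Taking $Z=I(U\in H_n)$ in (6.11) gives $\Lambda_n(\alpha)\ge cL^{\kappa-1}$, which completes (i).

If (3.1) fails, choose $t_k\downarrow0$ with $G(t_k)\{\log(1/t_k)\}^{\kappa-1}\ge c$. Put $n_k=\lfloor t_k^{-1/(\beta\gamma+1)}\rfloor$, so that $\nu(H_{n_k})\ge t_k$ for large $k$ and $\log n_k\asymp\log(1/t_k)$. Along a subsequence, the sets $H_{n_k}$ are disjoint and $G(t_{k+1})\le G(t_k)/2$. Lemma 6.4 and (6.16) complete (ii). □

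**Proof of Theorem 3.3.** For $d=1$ we have $\Theta=0$, and Theorem 3.1 applies. So let $d\ge2$.

(i) Take $b_0$ so large that the monotonicity in (C3) and the bound $P(|U|>r)\le CT(r)$ hold for $r\ge b_0$. Put
$$\epsilon(r)=\sup_{r'\ge r}N(r')\,G\big(T(r')/N(r')\big),$$
which tends to zero. For large $n$, define $r_n\to\infty$ by $N(r_n)=nT(r_n)$.

By (6.5) and (6.8), the function $\sum_{b\ge r_n}\rho_b$ is at most $CN(r_n)$ and has mean at most $CN(r_n)/n$. By (6.4), its contribution to $R_n$ is at most $CN(r_n)G(1/n)\le C\epsilon(r_n)$.

For $b<r_n$, put $\tau=r_n/b$ and use (6.5) with $r=b\tau^{1/(4d)}$. Then (6.4) and (6.8) give
$$E[|Y|^p\rho_b(U)]\le CN(b)\,G\Big(\frac{T(r)}{N(b)}\Big)+C\tau^{1/4}N(b)\,G(1/n). \tag{6.17}$$
For $y\ge1$ and $b\ge e^2$ we have $y^{1/2}\le N(yb)/N(b)\le y^d$. The second term of (6.17) is therefore at most $C\tau^{-1/4}\epsilon(r_n)$.

For the first term, let $\eta=s/\{4d(s+d)\}$ and $r'=b\tau^\eta$, so that $r_n^\eta\le r'\le r$. By (C3),
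$$\frac{T(r)}{N(b)}\le\frac{(r'/r)^sT(r')}{N(b)}=\frac{T(r')}{\tau^{d\eta}N(b)}\le\frac{T(r')}{N(r')} .$$
So the first term is at most $C\epsilon(r')N(b)/N(r')\le C\tau^{-\eta/2}\epsilon(r_n^\eta)$. Summing the geometric series in $b$ gives $R_n\le C\epsilon(r_n^\eta)\to0$, and Lemma 6.3 applies.

(ii) Choose $r_k\to\infty$ along which the limit superior defining $\Theta$ is attained. Put $t_k=T(r_k)/N(r_k)$ and $n_k=\lfloor1/t_k\rfloor$. Passing to a subsequence, assume that $r_1$ is large and
$$r_{k+1}\ge8r_k,\qquad T(r_{k+1})\le t_k/2,\qquad G(t_{k+1})\le G(t_k)/2 .$$
For $r=r_k$, let
$$b=\frac r{8\lambda},\qquad\ell=(a+2)\log r,\qquad M=\Big\lfloor\frac b{2d\ell}\Big\rfloor,\qquad z_k=\Big(\frac r2,\dots,\frac r2\Big).$$
Let $H_k$ be the closed unit cube centered at $z_k$. Let $A_k$ be the union of the $M^{d-1}$ closed unit cubes centered at the points $z_k-\ell v$, where
$$v_1,\dots,v_{d-1}\in\{1,\dots,M\},\qquad v_d=dM-v_1-\dots-v_{d-1}.$$

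Spread mass $t_k$ uniformly over each of these cubes, including $H_k$. The block $H_k\cup A_k$ lies in $[3r/8,r]^d$ and has mass at most $T(r_k)$. Spread the mass left over from all blocks uniformly on $[-1,0]^d$. This defines $\nu$, and $\nu(|u|>y)\le2T(y)$ for large $y$.

For $\xi\in A_k$, let $O_k(\xi)$ be the union of $H_k$, the cube containing $\xi$, and all later blocks. Its mass is at most $3t_k\le3/n_k$. For $z\in H_k$ we have $\xi-z\in[-b,0]^d$.

Any other $\zeta$ in the support, outside $O_k(\xi)$, satisfies $\xi_j-\zeta_j\ge\ell-1$ for some $j$. For another cube of $A_k$, this holds because the vectors $v$ are distinct and have equal coordinate sums. For earlier blocks and $[-1,0]^d$, all coordinates of $\xi-\zeta$ are at least $r/4\ge\ell$.

Thus, with $b'=r^{a+1}$, we have $\xi-z\in B_{b'}$ and $\xi-\zeta\notin B_{\lambda b'}$. By (C4), $b'\ge\log(3n_k)$. So (6.3) shows that $H_k$ captures $A_k$, with $\alpha_0=1$. Since $n_k\nu(A_k)\asymp M^{d-1}\asymp N(r_k)$, Lemma 6.4 gives the result. □

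**Proof of Corollary 3.4.** (a) Take $T(r)=r^{-s}$. Hölder's inequality gives $G(t)\le Ct^{1-p/q}$, so
$$N(r)\,G\big(T(r)/N(r)\big)\le Cr^{\{(d-1)p-s(q-p)\}/q}(\log r)^{-(d-1)p/q}.$$
This tends to zero if $s(q-p)\ge(d-1)p$. Otherwise, choose $s'>s$ and $q'>q$ with $s'(q'-p)<(d-1)p$. For $T(r)=r^{-s'}$ and $Q(t)=t^{-p/q'}$ we have $\Theta=\infty$, while both moment conditions hold throughout $\mathcal P(T,F)$.

(b) For $T(r)=e^{-\beta r}$ with any $\beta>0$, the value $t=T(r)/N(r)$ satisfies $\log(1/t)\sim\beta r$. So $\Theta=0$ is equivalent to the stated condition. A bounded density on $(0,1)^d$ has $P(|U|>r)=O(e^{-r})$, which proves sufficiency.

For necessity, repeat the construction in Theorem 3.3(ii) with $T(r)=e^{-dr}$ and with $-z_k$ in place of $z_k$. Then $X\in(0,1)^d$ almost surely. Its density is bounded, being at most $t_ke^{dr_k}\le1$ on the $k$-th block.

Only the check of (6.10) for $\zeta$ in earlier blocks or in $[-1,0]^d$ changes. Now all coordinates of $\xi-\zeta$ are at most $-r/4<-\lambda b$. So (6.3) gives a gap of $\alpha b$, and $\alpha b\ge2dr\ge\log(3n_k)$ for $\alpha\ge\alpha_0=16d\lambda$. As $\alpha_n\to\infty$, Lemma 6.4 shows inconsistency.

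(c) Since $Q(t)\to\infty$ as $t\to0$, we may take $T(r)=\max\{1/r,\,Q(1/N(r))^{-1/2}\}$ for large $r$. This satisfies (C4). Using $G(t)\ge tQ(t)$,
$$N(r)\,G\big(T(r)/N(r)\big)\ge T(r)\,Q(1/N(r))\to\infty .$$
Theorem 3.3(ii) applies with $\Theta=\infty$. □

**Proof of Theorem 4.1.** On the logarithmic scale, the modification adds $1$ to each denominator. The cell argument in Lemma 6.2 then applies to every occupied cell, including those with a single point. So the new weights satisfy $E\sum_i\tilde W_iZ_i\le C\,EZ$.

If $|Y|\le M$, then $|\tilde m_n(X)-\hat m_n(X)|\le CM/(1+q_n)$, which tends to zero in $L_p$ by (6.9). Thus $\tilde m_n$ is consistent for bounded responses. The truncation in Lemma 6.3, now without the term $R_n$, finishes the proof. □

**Proof of Proposition 5.1.** Here (C2) holds with $\gamma_1=\gamma_2=1/4$, so $\kappa=3/2$. Take $H_n$ and $A_n$ from the proof of Theorem 3.2. The square $H_n$ has area of order $L^2$. On it, $m^2$ times the density of $U$ is of order $L^{-9/4}$. Hence $E[m(X)^2;U\in H_n]\asymp L^{-1/4}$.

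Conditioning on the covariates, and using $m\ge0$, (6.11) and (6.16), we get
$$E\hat m_n(X)^2\ge E\Big(\sum_iW_im(X_i)\Big)^2\ge\frac9{16}\sum_iE[m(X_i)^2;E_i]\ge cL^{1/2}L^{-1/4}.$$
The claim follows from $E\Delta_n(\alpha)\ge\frac12E\hat m_n(X)^2-Em(X)^2$. □
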